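# Tied Bandits under Minimal Exploration: A Cascade of Almost Sure Phase Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cowan and Katehakis conjectured that, when several bandits are optimal, their index policy with exploration function $g$ has one phase change. Above $g(n)\asymp\sqrt{n\ln\ln n}$ it should sample the optimal bandits equally, and below that order it should fix on one of them. We prove the first half of this conjecture, disprove the second, and give exact criteria for both behaviors, assuming only finite, positive variances. Fixation occurs if and only if $\sum_n g(n)n^{-3/2}<\infty$.

Beyond that threshold there is a cascade of further phase changes. For $g=o(\sqrt n)$, the limit points of the sampling proportions are almost surely all the faces of the simplex of dimension at most $d$, where $d$ is the largest dimension for which $\sum_n n^{-1}(g(n)/\sqrt n)^d$ diverges. We prove this for a broad class of policies that includes forced sampling. We also settle the two open problems of Cowan and Katehakis on pseudo-regret under ties.

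**Keywords:** Multi-armed Bandits, Tied Arms, Index Policies, Integral Tests, Almost Sure Limit Sets

## 1. Introduction and Summary

A controller activates one of $K$ bandits in each period. The $k$-th activation of bandit $i$ pays $X^i_k$. The sequences $\{X^i_k\}_{k\ge1}$ are independent of one another, and each is i.i.d. with finite mean $\mu_i$. Write $\bar X^i_k$ for the sample mean, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. If $T^i(n)$ counts the activations of $i$ up to time $n$, the pseudo-regret is $\tilde R(n)=\sum_i\Delta_iT^i(n)$.

Throughout, $g$ is positive, increasing, concave, unbounded and sub-linear. Cowan and Katehakis [3] studied two policies, each of which begins by sampling every bandit once.

- The **$g$-Forcing** policy activates a least-sampled bandit if some count is below $g(t)$. Otherwise it activates a bandit with the largest sample mean.
- The **$g$-ISM** (inflated sample mean) policy maximizes $\bar X^i_{T^i(t)}+g(t)/T^i(t)$.

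Both have pseudo-regret of order $g(n)$ almost surely, however slowly $g$ grows.

Regret does not say how a policy treats bandits that are equally good. Let $\mathcal O$ be the set of optimal bandits and $K^*=|\mathcal O|$. Except in Theorem 4, we assume that $K^*\ge2$ and that each optimal bandit has variance $\sigma_i^2\in(0,\infty)$. Their distributions may differ. Define
$$p(n)=\big(T^i(n)/n\big)_{i\in\mathcal O},\qquad \mathcal L=\{\text{limit points of }p(n)\}.$$
Let $\mathcal S$ be the probability simplex on $\mathcal O$. Let $\mathcal S_d$ consist of its points with at most $d+1$ nonzero coordinates, so that $\mathcal S_0$ is the set of vertices, $\mathcal S_1$ the union of the edges, and so on.

From simulations and a heuristic, Remark 2 of [3] proposed that $g$-ISM passes from fixation to equal sampling at the order $\sqrt{n\ln\ln n}$. Our theorems cover every $g$. On the standard scales they give the following.

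| $g(n)$ | $\mathcal L$, almost surely |
|---|---|
| $O(\sqrt n/(\ln n)^a)$ with $a>1$ | one random vertex |
| $\sqrt n/(\ln n)^a$ with $0<a\le1$ | $\mathcal S_d$ with $d=\min(\lfloor1/a\rfloor,K^*-1)$ |
| $\sqrt n\le g(n)=o(\sqrt{n\ln\ln n})$ | the whole simplex |
| $c\sqrt{n\ln\ln n}$ | an interior set with explicit maximal shares |
| $g(n)/\sqrt{n\ln\ln n}\to\infty$ | the barycenter |

For example, take three tied bandits and $g(n)=\sqrt n/\ln n$. Each bandit holds nearly all the activations infinitely often, and each pair shares them in every proportion infinitely often. Yet the smallest of the three shares tends to zero.

The reason, informally, is this. A neglected bandit becomes competitive at time $n$ when its centered reward sum stays above $-g(n)$ for about $n$ steps. This has probability of order $g(n)/\sqrt n$. To reach the interior of a $d$-dimensional face, $d$ neglected bandits must do so on the same time scale.

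The difficulty is that the bandits interact. Each must beat a random level set by the current leader, and the leader changes. Our main tool is a drift inequality for the elementary symmetric functions of suitable potentials, which are unaffected by a change of leader.

## 2. Related Literature

Forced sampling goes back to Robbins [16]. The arbitrarily slow almost sure rates are due to [3], and Pogodin and Lattimore [13] generalized them to an adversarial setting.

Work on tied bandits has mostly concerned the distribution of the counts at one large horizon. Kalvit and Zeevi [9] showed that UCB splits its samples evenly in probability. Khamaru and Zhang [10] used such stability to justify inference. Praharaj and Khamaru [14] showed that MOSS [1] and related policies are unstable, and Chen and Lu [2] proved a general trade-off between regret and the variability of the counts. These results do not determine the limit set along a sample path. For instance, in both of the first two rows of the table, the distance from $p(n)$ to $\mathcal S_0$ tends to zero in probability (see Eq. (B.4)).

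Zhou, Li and Wang [18] rule out perpetual switching between tied Bernoulli bandits for greedy policies. The policies considered here sample every bandit infinitely often.

The series $\sum g(n)n^{-3/2}$ is that of Hirsch's test for the one-sided maximum of a single random walk [8, 4]. Our Lemma 1 is a uniform version of moving-boundary estimates of the kind found in [12, 5]. Theorem 2 uses the method of Strassen's functional law [17], together with Major's invariance principle [11].

## 3. Main Theorems

The relevant feature of a policy is the sample size at which its inflation term falls to the order of the standard error.

**Definition 1.** Let $m$ be positive, nondecreasing and unbounded. Consider a policy that samples each bandit once and then, at time $t+1$, activates a bandit maximizing $\bar X^i_k+b_i(t)$. Here $k=T^i(t)$, and $b_i(t)\in[0,\infty]$ is determined by the history. The policy has *exploration scale* $m$ if there are constants $c_0,C_0>0$ and $\kappa\in(0,1/2)$ such that
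$$\sqrt k\,b_i(t)\ge c_0\sqrt{\ln(m(t)/k)}\ \ \text{ if }k<m(t),\qquad \sqrt k\,b_i(t)\le C_0\,(m(t)/k)^\kappa\ \ \text{ if }k\ge m(t).\tag{1}$$
Ties may be broken by any non-anticipating rule.

**Remark 1.** The definition covers the following policies:

- $g$-ISM, with $m=g^2$;
- $g$-Forcing, with $m=g$, taking $b_i=\infty$ when $k<g(t)$ and $b_i=0$ otherwise;
- the inflation $(g(t)/k)^\alpha$ for any $\alpha>1/2$, with $m=g^{2\alpha/(2\alpha-1)}$;
- the MOSS-type inflation $c\sqrt{\ln^+(m(t)/k)/k}$.

### 3.1 A Class of Policies with Sub-Linear Exploration Scale

For integers $q\ge0$, put
$$Z_q=\sum_{n\ge1}\frac1n\Big(\frac{m(n)}n\Big)^{q/2}.$$

**Theorem 1.** *Let a policy have exploration scale $m(n)=o(n)$. Let $d$ be the largest $q\in\{0,\dots,K^*-1\}$ with $Z_q=\infty$.*

*a) If $d=0$, there is almost surely a random $w\in\mathcal O$ with $T^w(n)/n\to1$.*

*b) If $d\ge1$, then $\mathcal L=\mathcal S_d$ almost surely.*

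The proof rests on two propositions, proved in Appendices B and C. In both, the policy is as in the theorem and $1\le q\le K^*-1$.

**Proposition 1.** *If $Z_q<\infty$, then $\mathcal L\subseteq\mathcal S_{q-1}$ almost surely.*

**Proposition 2.** *If $Z_q=\infty$, then $\mathcal L\supseteq\mathcal S_q$ almost surely.*

**Proof of Theorem 1.** By the strong law and (1), the index of an optimal bandit has lower limit at least $\mu^*$. A sub-optimal bandit with a large count $k\ge m(t)$ has index below $\mu^*-\Delta_i/2$. Its count is therefore at most $m(n)+O(1)=o(n)$, and $\mathcal L\subseteq\mathcal S$.

If $d<K^*-1$, Proposition 1 with $q=d+1$ improves this to $\mathcal L\subseteq\mathcal S_d$. Proposition 2 then gives (b). For (a), the steps of $p(n)$ tend to zero, so $\mathcal L$ is a connected subset of $\mathcal S_0$. ∎

### 3.2 The $g$-ISM Policy at and above $\sqrt n$

Theorem 1 covers $g$-ISM when $g=o(\sqrt n)$. For the remaining $g$, define
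$$\gamma=\inf\Big\{a>0:\sum_n\frac1n\,e^{-a\,g(n)^2/n}<\infty\Big\}\in[0,\infty],\qquad I(p)=\min_{\lambda\in\mathbb R}\sum_{j\in\mathcal O}\frac{(\lambda p_j-1)^2}{2\sigma_j^2p_j}.$$
We set $I=\infty$ on the boundary of $\mathcal S$.

**Theorem 2.** *For $g$-ISM with $\limsup_n g(n)/\sqrt n>0$, the following hold almost surely.*

*a) If $\gamma=\infty$, then $\mathcal L=\mathcal S$.*

*b) If $\gamma<\infty$, then $\mathcal L$ lies in the relative interior of $\mathcal S$ and contains $\{I\le\gamma\}$. Moreover,*
$$\limsup_n T^i(n)/n=\max\{p_i:I(p)\le\gamma\}\qquad\text{for each }i\in\mathcal O.$$

This follows from two propositions, proved under the same hypothesis in Appendix D.

**Proposition 3.** *Almost surely, $\{I<\gamma\}\subseteq\mathcal L$.*

**Proposition 4.** *If $\gamma<\infty$, then almost surely $\mathcal L$ avoids the boundary of $\mathcal S$, and $\limsup_nT^i(n)/n\le\max\{p_i:I(p)\le\gamma\}$ for each $i\in\mathcal O$.*

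**Proof of Theorem 2.** Since $\mathcal L$ is closed, Proposition 3 gives (a).

The function $I$ is smooth in the interior, tends to infinity at the boundary, and vanishes only at the barycenter. The minimizing $\lambda$ is positive and satisfies $\sum_j(\lambda p_j-1)/\sigma_j^2=0$. Also $\partial_jI=(\lambda^2-p_j^{-2})/(2\sigma_j^2)$. At a critical point on $\mathcal S$ these derivatives are equal, so the numbers $\lambda p_j-1$ have a common sign and must all vanish.

Thus the barycenter is the only critical point. For $0<\gamma<\infty$, it follows that $\{I\le\gamma\}$ is the closure of $\{I<\gamma\}$, and the two propositions give (b). For $\gamma=0$, Proposition 4 suffices. ∎

Together, Theorems 1 and 2 decide the conjecture of [3].

**Corollary 1.** *Under $g$-ISM, exactly one of the following cases holds.*

*i) If $\sum_ng(n)n^{-3/2}<\infty$, then $p(n)$ converges almost surely to a vertex.*

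*ii) If $\sum_nn^{-1}e^{-a g(n)^2/n}<\infty$ for every $a>0$, then $p(n)$ converges almost surely to the barycenter.*

*iii) Otherwise, $p(n)$ almost surely fails to converge.*

**Remark 2.** For $g(n)\sim c\sqrt{n\ln\ln n}$ we have $\gamma=c^{-2}$. With two optimal bandits of common variance $\sigma^2$, the limit points of either share fill the interval with endpoints
$$\frac12\pm\frac{\sigma}{2\sqrt{\sigma^2+2c^2}}.$$

### 3.3 The Less-Sampled Bandits under $g$-ISM

When the policy fixes on one bandit, the other optimal bandits receive about $g(n)^2$ activations.

**Theorem 3.** *Suppose $\sum_ng(n)n^{-3/2}<\infty$, let $w$ be as in Theorem 1(a), and let $\mathbb P(w=i)>0$. Conditionally on $w=i$,*
$$\big(T^j(n)/g(n)^2\big)_{j\in\mathcal O\setminus\{i\}}\ \Rightarrow\ \big((\sigma_jN_j)^{-2}\big)_{j\in\mathcal O\setminus\{i\}},$$
*where the $N_j$ are independent standard normal variables.*

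The next theorem answers the two questions on pseudo-regret left open in [3]. Part (b) sharpens their remainder bounds even when $K^*=1$.

**Theorem 4.** *For $g$-ISM and any $K^*\ge1$, the following hold almost surely.*

*a) Assuming only finite means, $\tilde R(n)/g(n)\to K-K^*$.*

*b) If all variances are finite and $g(n)=O(n^{2/3})$, then*
$$\limsup_n\ \pm\,\frac{\tilde R(n)-(K-K^*)g(n)}{\sqrt{2g(n)\ln\ln g(n)}}=\Big(\sum_{i\notin\mathcal O}\frac{\sigma_i^2}{\Delta_i}\Big)^{1/2}.$$

Both theorems are proved in Appendix E.

## 4. Comparison between Policies

For the same $g$, the two policies of [3] have pseudo-regret of the same order, but they treat ties very differently. The $g$-Forcing policy fixes on one bandit if and only if $\sum_n\sqrt{g(n)}\,n^{-3/2}<\infty$. Its threshold is therefore near $n/(\ln n)^2$, against $\sqrt n/\ln n$ for $g$-ISM. No sub-linear amount of forcing produces equal shares, since $\mathcal L$ always contains a vertex. With $g(n)=n^{2/3}$, for example, $g$-Forcing almost surely fixes on one bandit while $g$-ISM almost surely equalizes.

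Replacing the inflation $g/k$ by $(g/k)^\alpha$, with $\alpha>1/2$, moves the whole cascade to $g(n)=n^{1-1/(2\alpha)}$, up to logarithmic factors. Throughout the range of Theorem 1, the thresholds do not depend on the reward distributions.

## 5. Relaxing Assumptions

In Theorems 1–3, the sub-optimal bandits need only obey the strong law and be independent of the optimal ones. Theorem 4(a) holds on every path along which the sample means converge. Positive variance cannot simply be dropped: if all optimal rewards are constant, $g$-ISM samples those bandits in rotation.

We do not treat infinite variance, or the UCB exponent $\alpha=1/2$, which lies outside (1). When $K^*\ge3$ and $0<\gamma<\infty$, Theorem 2 gives the exact maximal shares but not the whole shape of $\mathcal L$.

## Appendix A. Random Walk Estimates

In all the appendices we subtract $\mu^*$ from every reward and write $S^j_k=k\bar X^j_k$. The history up to time $t$ is $\mathcal F_t$. The constants $c,C$ may change from line to line.

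Here $S_l=X_1+\dots+X_l$ is a random walk with mean zero and variance $\sigma^2\in(0,\infty)$. For $y\ge0$, let $\tau(y)=\min\{l:S_l<-y\}$ and $V(y)=-\mathbb ES_{\tau(y)}$. We use three classical facts.

- **(F1)** $V$ is a finite multiple of the renewal function of the descending ladder heights [6]. It is nondecreasing and subadditive, and $y\le V(y)\le C(1+y)$. The process $V(y+S_l)\mathbf 1\{\tau(y)>l\}$ is a martingale.
- **(F2)** $\mathbb P(\tau(y)>N)\ge cy/\sqrt N$ for $1\le y\le\sqrt N$ [12].
- **(F3)** Increasing functions of independent variables are nonnegatively correlated [7].

**Lemma 1.** *Let $a\ge1$, $\zeta>0$ and $f(l)=a+a^{2\kappa}l^{1/2-\kappa}+\zeta l$. Let $\tau=\min\{l:S_l<-f(l)\}$. Then $\mathbb P(\tau>x)\le Ca/\sqrt x$ for $0<x\le\zeta^{-2}$, with $C$ independent of $a$ and $\zeta$.*

**Proof.** Let $N_j=4^j\lceil a^2\rceil$. We may assume $N_0\le x$, and we consider only $N_j\le x$. Put
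$$h_j=\mathbb E\big[V(S_{N_j}+f(N_j));\ \tau>N_j\big].$$
By (F3),
$$h_j\ge\mathbb E[S_{N_j}^+;\tau>N_j]\ge c\sqrt{N_j}\,\mathbb P(\tau>N_j).$$
On $\{\tau>N_{j+1}\}$, the walk stays at or above $-f(N_{j+1})$ until time $N_{j+1}$. The martingale property and subadditivity therefore give
$$h_{j+1}\le h_j+Cf(N_{j+1})\,\mathbb P(\tau>N_j)\le h_j\Big(1+\frac{Cf(N_{j+1})}{\sqrt{N_{j+1}}}\Big).$$
Similarly, $h_0\le V(f(N_0))\le Ca$. The sum of $f(N_j)/\sqrt{N_j}$ over $N_j\le\zeta^{-2}$ consists of three bounded geometric series. Hence $h_j\le Ca$. Taking the largest $j$ proves the lemma. ∎

**Lemma 2.** *For $n\ge0$, let $\hat S_l=\sum_{k\le l}X_k\mathbf 1\{|X_k|\le\sqrt{n+k}\}$. For $p\ge2$ and $N\ge n\vee1$,*
$$\Big\|\max_{l\le N}|\hat S_l|\Big\|_p\le C_p\sqrt N.$$
*Also, almost surely $|X_k|\le\sqrt k$ for all large $k$.*

**Proof.** The $k$-th summand has mean at most $\sigma^2/\sqrt k$ in absolute value. Its $p$-th absolute moment is at most $\sigma^2(2N)^{p/2-1}$. Apply the inequalities of Doob and Rosenthal. The last claim follows from Borel–Cantelli. ∎

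Let $\phi_M(k)=\frac{c_0}2\sqrt{k\ln(M/k)}$. This function increases on $k\le M/e$ and is less than $c_0\sqrt M$.

**Lemma 3.** *a) We have*
$$\lim_{\epsilon\downarrow0}\limsup_{M\to\infty}\mathbb P\big(S_k\le-\phi_M(k)\text{ for some }1\le k\le\epsilon M\big)=0.$$

*b) There are $c,A_0$ such that, for all large $M$ and all $N\ge M$, the following hold together with probability at least $c\sqrt{M/N}$:*
$$S_l>-\phi_M(l)\ \ (1\le l\le M/8),\qquad S_l>c_0\sqrt M\ \ (M/8<l\le N),\qquad\max_{l\le N}|S_l|\le A_0\sqrt N.$$

**Proof.** (a) Take $n=0$ in Lemma 2. Then $\sup_k|S_k-\hat S_k|<\infty$, while $\phi_M(1)\to\infty$. It thus suffices to bound the probability that $|\hat S_k|\ge\phi_M(k)/2$ for some $k\le\epsilon M$. On the block $2^{-j-1}M<k\le2^{-j}M$, the fourth moment bounds this probability by $C/j^2$. Sum over the blocks.

(b) Fix $\epsilon<1/8$ so that the probability in (a) is eventually at most $1/2$. Let $l_0=\lfloor M/8\rfloor$. By Donsker's theorem, with probability at least $c$ we have both $S_l>-\phi_M(l)$ on $[\epsilon M,l_0]$ and $S_{l_0}>(c_0+1)\sqrt M$. Combine these two estimates by (F3), and apply (F2) with $y=\sqrt M$ to the increments after $l_0$. This gives the first two properties with probability at least $c\sqrt{M/N}$.

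Those properties imply $\tau(c_0\sqrt M)>N$. By the maximal inequality for the martingale in (F1),
$$\mathbb P\Big(\tau(c_0\sqrt M)>N,\ \max_{l\le N}S_l>A_0\sqrt N\Big)\le CA_0^{-1}\sqrt{M/N}.$$
Now take $A_0$ large. ∎

## Appendix B. Proof of Proposition 1

In Appendices B and C, "bandit" means an optimal bandit unless we say otherwise.

Let $n_v=B^v$, where $B>4K$ is a large integer chosen below. For a number $\rho\in(1,2]$, also chosen below, put
$$\delta_v=\max_{r\ge0}\ \rho^{-|r-v|}\sqrt{m(n_{r+1})/n_r}.$$
Then $\delta_v\to0$ and $\rho^{-1}\le\delta_{v+1}/\delta_v\le\rho$. Because $m$ is monotone, $\sum_v\delta_v^q<\infty$ if and only if $Z_q<\infty$.

The *leader* $\ell_v$ is the bandit with the largest count at time $n_v$, with ties broken by label. The other bandits are *followers*.

Let $\Omega_n$ be the event that both of the following hold:

- $|X^j_k|\le\sqrt{k\vee n}$ for all $k$ and all $j\in\mathcal O$;
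- at every time $t\ge n$, the sub-optimal bandits have at most $t/2$ activations in total.

These events increase with $n$, and $\mathbb P(\Omega_n)\to1$.

### States

We bound the counts by examining rewards before the policy receives them. A *state* at time $n=n_v$ consists of counts $k_j\ge T^j(n)$, where exactly the first $k_j$ rewards of bandit $j$ have been examined. Each bandit is one of two kinds:

- *free*, with $k_j=n$;
- *trapped*, with $k_j\le2n/B$ and $S^j_{k_j}\le0$.

Let $\mathcal G_v$ be generated by $\mathcal F_n$ and the examined rewards. Rewards are examined one at a time, by rules that depend only on what has already been seen. So, given $\mathcal G_v$, the unexamined rewards have their original joint law.

Primes denote quantities at time $n'=Bn$. Write $\delta=\delta_v$, $\ell=\ell_v$ and $m'=\lceil m(n')\rceil$. We take $v$ large, so that $m(n)\ge1$, $\delta\le1/2$ and $m'\le2\delta^2n$. Define
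$$\Xi=1+n^{-1/2}\max_j\max_{k\le k_j}|S^j_k|,\qquad \xi=\Xi+\sqrt n\max_{n/(2K)\le k\le n'}|\bar X^\ell_k|,\qquad\zeta=\frac\xi{\sqrt n}.$$
Call $k$ a *gate* for follower $j$ if
$$k\ge m'\quad\text{and}\quad S^j_k<-C_0(m')^\kappa k^{1/2-\kappa}-\zeta k.$$

Suppose $T^\ell(n)\ge n/(2K)$. Then the leader is free, and its index is at least $-\zeta$ throughout $[n,n']$. By (1), a follower whose count is a gate has index below $-\zeta$ and cannot be activated. The following rules therefore produce a state at $n'$.

1. The old leader stays free. Examining its rewards determines $\zeta$.
2. For a trapped follower $j$, let $\nu_j$ be the first $k\ge k_j$ such that $k$ is a gate, or $k\ge\zeta^{-2}$, or $|S^j_k-S^j_{k_j}|>1/\zeta$. Note that $\nu_j\le n$. If $\nu_j$ is a gate, $j$ stays trapped with $k'_j=\nu_j$. Otherwise it becomes free.
3. A free follower becomes trapped, with $k_j'=2n$, if $\Xi\le A$ and $2n$ is a gate. Otherwise it stays free. The constant $A$ is chosen below.

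We *abort* the construction if a newly examined reward has $|X^j_k|>\sqrt{k\vee n}$, or if the leader of a state at time $n$ has fewer than $n/(2K)$ activations. On $\Omega_t$, no construction begun at or after time $t$ is aborted.

### The drift inequality

Put $z_j=k_j/n$ and $y_j=\delta+\delta^{2\kappa}z_j^{1/2-\kappa}$. For constants $\eta\le1\le\Lambda$, define the potential
$$\Phi_j=\begin{cases}1+\eta\,\Xi&\text{if $j$ is free},\\ \Lambda\,\Xi^2(y_j+\Xi z_j)&\text{if $j$ is trapped}.\end{cases}$$
Let $e_q(v)$ be the $q$-th elementary symmetric function of the followers' potentials. Set $e_0=1$, and set $e_q=0$ for $q\ge1$ after an abort.

**Lemma 4.** *There are constants $A,\eta,\Lambda,B,C$ and $\theta<1$, independent of $\rho$, such that for large $v$ and $1\le q\le K^*-1$,*
$$\mathbb E[e_q(v+1)\mid\mathcal G_v]\le\theta e_q(v)+C\sum_{i=1}^q\delta_v^{\,i}\,e_{q-i}(v).$$

**Proof.** We work conditionally on $\mathcal G_v$. Until the last step, constants do not depend on $B$ or $\Lambda$. Write $\|\cdot\|$ for the $L^{K^*}$ norm and $\beta=B^{-(1/2-\kappa)}$.

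*Step 1: separating the interaction.* Set $\nu_j=n$ for free bandits. Let $\mathcal E$ be generated by the sequences $(X^j_{\nu_j+l})_{l\ge1}$, $j\in\mathcal O$. This σ-field is used only for estimates, and it determines $\zeta$.

Apply the strong Markov property to each follower, given the leader's rewards. The generating sequences are then independent and have their original laws. Given $\mathcal E$, the stretches of rewards on $(k_j,\nu_j]$ are independent across followers, and each has the same law as it has given $\zeta$ alone.

Let $\hat S^j$ be the truncated sums of Lemma 2 formed from the $j$-th generating sequence. Put
$$\omega_j=1+\sup_l\frac{\sqrt n\,|\hat S^j_l|}{n+l}+\max_{l\le n'}\frac{|\hat S^j_l|}{\sqrt{n'}},\qquad\omega=\max_j\omega_j.$$
By Lemma 2 and a sum over dyadic blocks, each moment of $\omega$ is bounded by a constant.

If there is no abort, the truncation changes no examined reward. The stretch $(k_j,\nu_j]$ also moves $S^j$ by at most $1/\zeta+\sqrt n\le2\sqrt n$. Consequently
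$$\Xi\le\xi\le C\,\Xi\,\omega_\ell,\qquad \Xi'\le\bar\Xi:=B^{-1/2}\Xi+2\omega\le3\,\Xi\,\omega.\tag{B.1}$$
The bounds on $\xi$ need only the $\mathcal E$-measurable event that none of the leader's new rewards is too large. On that event, let $\bar\Phi_j$ be the new potential of follower $j$, computed with $\bar\Xi$ in place of $\Xi'$. Off that event, let $\bar\Phi_j=0$. The $\bar\Phi_j$ are independent given $\mathcal E$, and they dominate the new potentials unless there is an abort.

*Step 2: a trapped follower.* Put $D=y_j+\xi z_j$. Then
$$\sqrt{m'}+(m')^\kappa k_j^{1/2-\kappa}+\zeta k_j\le2D\sqrt n.$$
We claim that
$$\mathbb P(\nu_j-k_j>x\mid\mathcal E)\le CD\sqrt{n/x}\qquad\text{for all }x>0.$$
Since $\nu_j-k_j\le\zeta^{-2}$, only the range $2m'<x\le\zeta^{-2}$ needs proof. In that range $\zeta m'\le\sqrt{m'}$. Apply Lemma 1 to the increments after $k_j+m'$, with
$$a=C'\big(D\sqrt n+|S^j_{k_j+m'}-S^j_{k_j}|\big).$$
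Recall that $S^j_{k_j}\le0$ and that $k^{1/2-\kappa}$ is subadditive. For large $C'$, crossing the boundary of Lemma 1 therefore produces a gate. Since $a$ has mean at most $CD\sqrt n$, the claim follows.

Integrating this tail, and using $D\ge\delta$, gives
$$\mathbb E[\nu_j/n\mid\mathcal E]\le CD/\xi,\qquad \delta^{2\kappa}\,\mathbb E\big[(\nu_j/n)^{1/2-\kappa}\mid\mathcal E\big]\le CD.$$
By Markov's inequality and Wald's second identity, $j$ becomes free with probability at most $C\zeta^2\,\mathbb E[\nu_j\mid\mathcal E]\le C\xi D$. Hence
$$\mathbb E[\bar\Phi_j\mid\mathcal E]\le C\xi D\,\bar\Xi+\Lambda\bar\Xi^2\big(2\delta+C\beta D+CB^{-1}\bar\Xi D/\xi\big).$$
By (B.1), we have $\Xi^2D\le C\omega\Phi_j/\Lambda$ and $\bar\Xi^2\le2\Xi^2/B+8\omega^2$. Substituting gives
$$\big\|\mathbb E[\bar\Phi_j\mid\mathcal E]\big\|\le C(\Lambda^{-1}+\beta)\Phi_j+C\Lambda\delta.\tag{B.2}$$

*Step 3: a free follower.* Fix a constant $C_1\ge2\|\omega\|$, and let $A=4C_1$. Consider the event
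$$G=\{\omega_\ell\le A\}\cap\{S^j_{2n}-S^j_n\le-A'\sqrt n\}.$$
By (B.1), we can choose the constant $A'$ so that $2n$ is a gate on $G$ whenever $\Xi\le A$ and $\bar\Phi_j\neq0$. Markov's inequality and the central limit theorem bound $\mathbb P(G)$ below. So $\|\mathbf 1_{G^c}\|\le1-c_1$ for a constant $c_1>0$.

If $j$ becomes trapped, then $\Xi\le A$, and so $\bar\Phi_j\le C\Lambda(\beta+\delta)\omega^3$. Therefore
$$\|\bar\Phi_j\|\le\Big[1-c_1\mathbf 1\{\Xi\le A\}+\eta\,(\Xi/2+C_1)\Big]+C\Lambda(\beta+\delta).\tag{B.3}$$
Take $\eta=c_1/(2C_1)$. If $\Xi\le A$, the bracket is at most $1-c_1/2+\eta\Xi/2$. If $\Xi>A$, it is at most $1+3\eta\Xi/4$. In both cases it is at most $\theta_0\Phi_j$, for a constant $\theta_0<1$.

*Step 4: products.* Choose $\Lambda$ large, and then $B$ large. By (B.2) and (B.3), there is $\theta<1$ such that every follower satisfies $\|\mathbb E[\bar\Phi_j\mid\mathcal E]\|\le\theta\Phi_j+C\delta$. For any set $J$ of followers, conditional independence and Hölder's inequality give
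$$\mathbb E\prod_{j\in J}\bar\Phi_j\le\prod_{j\in J}(\theta\Phi_j+C\delta).$$
If the leader changes, the old and new leaders are both free at time $n'$, so they have the same potential. Thus $e_q(v+1)$ may be computed from the old followers. Summing over $|J|=q$ proves the lemma. ∎

**Proof of Proposition 1.** Fix $\rho$ with $\theta\rho^{K^*}<1$. Start the construction at a large $v_0$, with all bandits free. Lemma 4 and induction on $q$ give
$$\sup_{v\ge v_0}\ \delta_v^{-q}\,\mathbb E[e_q(v)\mid\mathcal G_{v_0}]<\infty.$$
If $Z_q<\infty$, it follows that $e_q(v)\to0$ almost surely.

Now $\Phi_j\ge T^j(n_v)/n_v$. So on $\Omega_{n_{v_0}}$, the $(q+1)$-th largest coordinate of $p(n_v)$ tends to zero. For $n_v\le t\le n_{v+1}$ we have $p_j(t)\le Bp_j(n_{v+1})$, so the same holds along all times. Let $v_0\to\infty$. ∎

We record a consequence of the case $q=1$, valid whether or not $Z_1$ is finite. The ratio $e_1(v)/\delta_v$ is bounded in probability. With high probability, then, all followers are trapped and $\delta_v^{2\kappa}z_j^{1/2-\kappa}=O_{\mathbb P}(\delta_v)$. Hence
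$$\max_{j\ne\ell_v}T^j(n_v)=O_{\mathbb P}(\delta_v^2n_v).\tag{B.4}$$

## Appendix C. Proof of Proposition 2

Write $S^*(t)=\max_{j\in\mathcal O}\max_{k\le T^j(t)}|S^j_k|$. Call bandit $j$ *$M$-ready* at time $t_0$ if its count $k_0=T^j(t_0)$ satisfies $1\le k_0\le M/8$ and $S^j_{k_0}>-\phi_M(k_0)$.

Suppose that the next $N$ rewards of a ready bandit satisfy Lemma 3(b). Then its index is positive at every count $k=k_0+l$ with $0\le l\le N$, provided that $m(t)\ge M$. Indeed, for $l\le M/8$ we have $S^j_k>-2\phi_M(k)$, and (1) applies. For larger $l$ we have $S^j_k>0$.

The next lemma steers the shares toward a prescribed point. We include $g$-ISM with arbitrary $g$, for use in Appendix D.

**Lemma 5.** *Assume that $m=o(n)$, or that the policy is $g$-ISM with $m=g^2$. Given $p\in\mathcal S$, $\epsilon>0$ and $A\ge1$, there are $L,A',c>0$ with the following property.*

*Let $n$ be large, with $m(n)\le An$, and let $K\le t_0\le n$. Suppose $S^*(t_0)\le A\sqrt n$. Among the bandits with $p_j>0$, suppose that $q$ are $m(n)$-ready at time $t_0$ and that the rest have $T^j(t_0)\ge n/A$. Then*
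$$\mathbb P(H_n\mid\mathcal F_{t_0})\ge c\,(m(n)/n)^{q/2}.$$
*Here $H_n\in\mathcal F_{Ln}$ is the event that either the sub-optimal bandits have more than $Ln/2$ activations at time $Ln$, or some $t\in[n,Ln]$ satisfies*
$$\sum_{i\in\mathcal O}T^i(t)\ge n,\qquad\max_{j\in\mathcal O}\Big|\frac{T^j(t)}{\sum_{i\in\mathcal O}T^i(t)}-p_j\Big|\le\epsilon,\qquad S^*(t)\le A'\sqrt t.$$

**Proof.** Take a large integer $L_0$. Put $L=2L_0+8K$ and $N_j=T^j(t_0)+\lceil p_jL_0n\rceil$. We impose independent conditions on the future rewards.

First consider the rewards up to count $N_j$. For the $q$ ready bandits, require the event of Lemma 3(b). For the others, require the partial sums to be at most $C\sqrt{L_0n}$ in absolute value. These conditions have probability at least $c(m(n)/n)^{q/2}$. They give $|S^j_k|\le A_1\sqrt n$ for all $k\le N_j$, with $A_1$ a constant. From time $n$ on, every bandit with count below $N_j$ therefore has index at least $-AA_1/\sqrt n$.

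Next, require the following $n$ rewards of each bandit to sum to at most $-A_2\sqrt n$, with partial sums at most $2A_2\sqrt n$ in absolute value. By Donsker's theorem, this costs only a constant factor. Under either assumption on the policy, the inflation at count $N_j+n$ is $O(n^{-1/2})$ up to time $Ln$. For large $A_2$, the index at that count is thus below $-AA_1/\sqrt n$.

No bandit $j$ can now pass the count $N_j+n$ until every bandit $i$ has reached $N_i$. Also $\sum_j(N_j+n)<Ln/2$. So either the first alternative in $H_n$ holds, or some $t\in[n,Ln]$ has $N_j\le T^j(t)\le N_j+n$ for all $j$. For large $L_0$, this $t$ has the required properties. ∎

For the rest of this appendix, $m=o(n)$. To reach a given face at the smallest cost, we need the leader to belong to that face. The next two lemmas show that every bandit leads often enough.

**Lemma 6.** *There is $\epsilon_0>0$, and for each $A\ge1$ there are $L,c>0$, with the following property for large $t$. Suppose $T^i(t)\ge t/A$ and $S^*(t)\le A\sqrt t$. If $n_v\ge Lt$ and $\sum_{u:\,t\le n_u\le n_v}\delta_u\le\epsilon_0$, then*
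$$\mathbb P\big(\{\ell_v=i\}\cup\Omega_t^c\mid\mathcal F_t\big)\ge c.$$

**Proof.** Let $s$ be the first index with $n_s\ge Lt$. Up to count $n_s$, require the $l$-th partial sum of the future rewards of $i$ to be at most $A_1t^{-1/4}(t+l)^{3/4}$ in absolute value. By Kolmogorov's inequality on dyadic blocks, this has probability at least $1/2$ for a suitable constant $A_1$. It keeps the index of $i$ at least $-A(A+A_1)/\sqrt t$.

For each $j\ne i$, require the next $t$ rewards to sum to at most $-A_2\sqrt t$, with partial sums at most $2A_2\sqrt t$ in absolute value. Since $m(n_s)\le t$ for large $t$, a large $A_2$ prevents $j$ from passing the count $k_j=T^j(t)+t$ by time $n_s$. It also makes $S^j_{k_j}\le0$. The constants $A_1,A_2$ do not depend on $L$, and all these requirements hold together with probability bounded below.

For $L\ge B$, we now have a state at $n_s$ in which $i$ is free and all other bandits are trapped. In this state $z_j\le2t/n_s$ and $\Xi\le C(n_s/t)^{1/4}$. Thus $e_1(s)\le CL^{-1/4}+o(1)$, which is at most $1/4$ for large $L$ and $t$.

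Continue the construction of Appendix B from this state. By Lemma 4, the process $e_1(u)+C\sum_{u\le r<v}\delta_r$ is a nonnegative supermartingale on $s\le u\le v$. For small $\epsilon_0$ it starts at no more than $1/2$, so it stays below $1$ with probability at least $1/2$. On that event no follower becomes free. Hence $i$ remains the leader unless the construction is aborted. ∎

Call $r$ *regular* if $\delta_r^2=m(n_{r+1})/n_r$. The maximum defining any $\delta_v$ is attained at a regular $r$. Therefore, if $Z_q=\infty$, the sum of $\delta_r^q$ over regular $r$ also diverges.

For regular $r$, write $n=n_{r+1}$ and $t_0=n_{r-h}$. Let $R_r$ be the event that, at time $t_0$, all followers are $m(n)$-ready, the leader has at least $n/A$ activations, and $S^*(t_0)\le A\sqrt n$. For each $\eta>0$, we can choose $h$ and then $A$ so that
$$\mathbb P(R_r)\ge1-\eta\qquad\text{for all large regular }r.\tag{C.1}$$
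Indeed, $\delta_{r-h}^2n_{r-h}\le(\rho^2/B)^hm(n)\le2^{-h}m(n)$. So (C.1) follows from (B.4), Lemma 3(a) and Kolmogorov's inequality.

**Lemma 7.** *Suppose $Z_1=\infty$. For every $i\in\mathcal O$ and every $E\in\mathcal F_\infty$ with $\mathbb P(E)>0$,*
$$\liminf_v\mathbb P(E\cap\{\ell_v=i\})>0.$$

**Proof.** Use (C.1) with $\eta=\mathbb P(E)/4$. Apply Lemma 5 to the vertex $i$, with $\epsilon=1/2$, and write $H^r=H_{n_{r+1}}$. On $R_r$ we have $\mathbb P(H^r\mid\mathcal F_{n_{r-h}})\ge c\delta_r$. Fix a large integer $h'$, so that $H^r\in\mathcal F_{n_{r+h'-h}}$.

For large $v$, let $s$ be the least index with $\sum_{u=s}^v\delta_u\le\epsilon_0$. As $v\to\infty$, we have $s\to\infty$ and this sum tends to $\epsilon_0$. Each term equals $\rho^{-|u-r|}\delta_r$ for some regular $r$. The terms with $r\notin[s,v-h']$ contribute $O(\delta_s+\delta_v)=o(1)$ in total. So there is a set $W$ of regular indices in $[s,v-h']$, all congruent modulo $h'$, with $\sum_{r\in W}\delta_r$ bounded below.

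Let $E_0$ be determined by a fixed finite time, with $\mathbb P(E_0)\ge2\eta$. Put $x=\mathbb P(E_0\cap\bigcup_{r\in W}H^r)$. Decomposing according to the first $H^r$ that occurs gives
$$x\ge c\sum_{r\in W}\delta_r\,\big(\mathbb P(E_0)-\eta-x\big).$$
Thus $x$ is bounded below by a constant that does not depend on $E_0$.

On $H^r\cap\Omega_{n_s}$, some time $t\ge n_s$ satisfies the hypotheses of Lemma 6, provided $h'$ was chosen large enough. Applying that lemma at the first such time gives
$$\liminf_v\mathbb P(E_0\cap\{\ell_v=i\})\ge c'>0,$$
where $c'$ does not depend on $E_0$. Finally, choose $E_0$ so that $\mathbb P(E\triangle E_0)<\min(c',\eta)$. ∎

**Proof of Proposition 2.** Fix $p\in\mathcal S_q$, a bandit $i$ with $p_i>0$, and $\epsilon>0$. Let $E$ be the event that $\|p(n)-p\|_\infty\le2\epsilon$ only finitely often. Suppose $\mathbb P(E)>0$.

Since $Z_q=\infty$ implies $Z_1=\infty$, Lemma 7 gives an $\eta>0$ with $\mathbb P(E\cap\{\ell_v=i\})\ge3\eta$ for large $v$. Use this $\eta$ in (C.1). On the event $G_r=R_r\cap\{\ell_{r-h}=i\}$, Lemma 5 gives
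$$\mathbb P(H_{n_{r+1}}\mid\mathcal F_{n_{r-h}})\ge c\,\delta_r^q.$$

Restrict $r$ to the regular indices in one residue class, modulo a large integer, on which $\sum\delta_r^q$ diverges. On $E$, almost surely only finitely many $H_n$ occur. By Lévy's conditional Borel–Cantelli lemma, $Y=\sum_r\delta_r^q\mathbf 1_{G_r}$ is then finite almost surely on $E$.

Choose $E'\subseteq E$ on which $Y$ is bounded, with $\mathbb P(E\setminus E')\le\eta$. Then $\mathbb P(E'\cap G_r)\ge\eta$ for large $r$, so $\mathbb E[Y;E']=\infty$. This is a contradiction.

Thus $p\in\mathcal L$ almost surely. Apply this to a countable dense subset of $\mathcal S_q$. ∎

## Appendix D. Proofs of Propositions 3 and 4

The hypotheses on $g$ make $g(t)/t$ eventually nonincreasing. Put $s(n)=g(n)^2/n$, so that $n/t\le s(t)/s(n)\le t/n$ for large $n$ and $t\ge n$. In particular, $\gamma<\infty$ forces $s(n)\to\infty$. The sub-optimal shares vanish by Theorem 4(a), whose proof does not use this appendix.

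Major's theorem [11] provides, on a suitable probability space, independent standard Brownian motions $W^j$ and deterministic times $v^j_k\sim k$ such that
$$S^j_k=\sigma_jW^j(v^j_k)+o(\sqrt k)\quad\text{almost surely}.$$
Define $f_n^j(x)=\sigma_jW^j(nx)/g(n)$ on $[0,2]$. When $s(n)\to\infty$, the following holds along any subsequence on which $f_n\to f$ uniformly:
$$\max_{k\le n}\big|S^j_k/g(n)-f^j(k/n)\big|\to0.\tag{D.1}$$
For absolutely continuous $f$ with $f(0)=0$, let $\mathcal J(f)=\sum_j\int_0^2(\dot f^j)^2/(2\sigma_j^2)$. Set $\mathcal J=\infty$ otherwise.

**Proof of Proposition 3.** Suppose first that $\liminf s(n)<\infty$. Since $\limsup s(n)>0$ and $s(n+1)/s(n)\to1$, there is a sequence along which $s(n)$ stays in a compact subset of $(0,\infty)$. At any fixed time $t_0\ge K$, all optimal bandits are $g(n)^2$-ready for large $n$. Lemma 5 gives
$$\mathbb P(H_n\text{ infinitely often}\mid\mathcal F_{t_0})\ge c,$$
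with $c$ independent of $t_0$. By Lévy's zero–one law, this event has probability one. Hence $\mathcal L=\mathcal S$.

Now suppose $s(n)\to\infty$. Let $I(p)<\gamma$, with minimizer $\lambda$, and put
$$a_j=\lambda-1/p_j,\qquad f^j(x)=a_j\min(x,p_j+\eta).$$
For small $\eta>0$ we have $\mathcal J(f)<\gamma$. We first show that $f$ is almost surely a limit point of $(f_n)$.

Fix $\epsilon>0$ and a large integer $D$. Minimize $s$ on each block $[D^r,D^{r+1})$, and keep either the even or the odd blocks. This yields times $t_r$ with $t_{r+1}\ge Dt_r$ and $\sum_re^{-\mathcal J(f)s(t_r)}=\infty$.

Let $x_r=2t_{r-1}/t_r$, and let $G_r$ be the event that all coordinates of $f_{t_r}$ are within $\epsilon$ of zero on $[0,x_r]$. Then $\mathbb P(G_r)\to1$. By the Cameron–Martin formula and symmetry, the increments of $f_{t_r}$ after $x_r$ are within $\epsilon$ of those of $f$ with probability at least $\frac12e^{-\mathcal J(f)s(t_r)}$ for large $r$. These increments are independent of the paths up to time $2t_{r-1}$.

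The series $\sum_re^{-\mathcal J(f)s(t_r)}\mathbf 1_{G_r}$ diverges almost surely, because its expectation over any event of positive probability is infinite. The conditional Borel–Cantelli lemma gives $\|f_{t_r}-f\|_\infty\le2\epsilon+C/D$ infinitely often. Thus $f$ is a limit point.

Take $n\to\infty$ along a subsequence with $f_n\to f$. Suppose that some optimal $i$ is activated at the count $\lfloor(p_i+\eta)n\rfloor$ by time $n$, and let $t+1$ be the first time this happens. Put $y=g(t)/g(n)$, so that $p_i\le t/n\le y\le1$. Some optimal $j$ has $T^j(t)\le p_jt\le yp_jn$.

Multiply the indices at time $t$ by $n/g(n)$. By (D.1), the index of $j$ is at least $a_j+1/p_j-o(1)=\lambda-o(1)$. The index of $i$ is at most $a_i+1/(p_i+\eta)+o(1)$, which is smaller. This is a contradiction.

Hence $p_j(n)\le p_j+\eta$ for all $j$, for large $n$ in the subsequence. Letting $\eta\downarrow0$ gives $p\in\mathcal L$. A countable dense set of such $p$ completes the proof. ∎

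**Proof of Proposition 4.** The bounds on $s(t)/s(n)$ show that $\sum_re^{-a\,s(\lceil\vartheta^r\rceil)}<\infty$ for all $a>\gamma$ and $\vartheta>1$. By Schilder's theorem and Borel–Cantelli, the distance from $f_{\lceil\vartheta^r\rceil}$ to the compact set $\{\mathcal J\le\gamma\}$ tends to zero. Each intermediate $f_n$ is obtained from the next one in this sequence by rescaling time and space by factors between $\vartheta^{-2}$ and $\vartheta^2$. Letting $\vartheta\downarrow1$ extends the conclusion to the whole sequence $(f_n)$.

Consider times $n$ after which an optimal bandit $i$ is activated. Pass to a subsequence with $f_n\to f$ and $p(n)\to x$, and suppose $x_i>0$. Put $y_j=f^j(x_j)$. Comparing indices and using (D.1), we get
$$(1+y_j)\,x_i\le(1+y_i)\,x_j\qquad\text{for all }j\in\mathcal O.$$
If $x_j=0$, then $y_j=0$ and the inequality fails. So $x$ is an interior point.

It follows that $\mathcal L$ avoids the boundary. Otherwise, some share would vanish along a sequence of times $n$. The last activation of the most-sampled bandit before each such $n$ occurs at time at least $n/K$, and these times would give a boundary point $x$ as above.

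Next, put $\lambda=(1+y_i)/x_i$, so that $y_j\le\lambda x_j-1$. By the Cauchy–Schwarz inequality,
$$\Psi:=\frac{((\lambda x_i-1)^+)^2}{2\sigma_i^2x_i}+\sum_{j\ne i}\frac{((1-\lambda x_j)^+)^2}{2\sigma_j^2x_j}\le\mathcal J(f)\le\gamma.$$
We may assume $x_i>1/K^*$. We may also assume $\lambda\ge1/x_i$, since raising $\lambda$ to that value does not increase $\Psi$. Put $\lambda'=(K^*-1)/(1-x_i)>1/x_i$. We construct $p\in\mathcal S$ with $p_i=x_i$ and $I(p)\le\Psi$.

- If $\lambda\le\lambda'$, choose $p_j\in[\min(x_j,1/\lambda),1/\lambda]$ for $j\ne i$, with sum $1-x_i$. Since $(1-\lambda u)^2/u$ decreases on $(0,1/\lambda]$, we have $I(p)\le\Psi$.
- If $\lambda>\lambda'$, take $p_j=1/\lambda'$ for $j\ne i$. Evaluating the sum defining $I(p)$ at $\lambda'$ gives $I(p)\le\Psi$.

The share of $i$ increases only when $i$ is activated, so this bounds its upper limit. ∎

## Appendix E. Proofs of Theorems 3 and 4

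**Proof of Theorem 3.** Here $g=o(\sqrt n)$. Let $\tau^j(y)$ be the first $k$ with $S^j_k<-y$. By Donsker's theorem, $\tau^j(y)/y^2\Rightarrow(\sigma_jN_j)^{-2}$, jointly in $j$. The limit is unchanged by conditioning on finitely many rewards, and hence by conditioning on any event of positive probability [15]. It therefore suffices to show that, on $\{w=i\}$ and for $j\in\mathcal O\setminus\{i\}$,
$$\tau^j\big((1-2\epsilon)g(n)\big)\le T^j(n)\le\tau^j\big((1+\epsilon)g(n)\big)$$
with probability tending to one.

Let $k$ be the right-hand side, which has exact order $g(n)^2$ in probability. If $j$ is activated at count $k$ at a time $t+1\le n$, then $\bar X^i_{T^i(t)}\le-\epsilon g(n)/k$. But $T^i(t)/k\to\infty$ on $\{w=i\}$, and $\sup_{l\ge N}|\bar X^i_l|=O_{\mathbb P}(N^{-1/2})$. So this event has vanishing probability, which proves the upper bound.

For the lower bound, $i$ is activated at some time $t+1$ with $(1-\epsilon)n\le t<n$. Its index is then $O_{\mathbb P}(n^{-1/2})$. Comparing indices and using the upper bound gives
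$$S^j_{T^j(t)}\le-g(t)+O_{\mathbb P}\big(g(n)^2/\sqrt n\big)\le-\big(1-\epsilon-o_{\mathbb P}(1)\big)g(n).\qquad∎$$

**Proof of Theorem 4.** (a) Some bandit receives at least $\epsilon n/K$ of the activations in $((1-\epsilon)n,n]$. At the last of these, say at time $t+1$, its index is at most $o(1)$. Every sub-optimal $i$ then has index at most $o(1)$ too. This forces $T^i(t)\to\infty$ and
$$(\Delta_i+o(1))\,T^i(n)\ge g(t)\ge(1-\epsilon-o(1))\,g(n).$$
The reverse bound is as in [3]. An optimal index has lower limit at least zero, so comparing indices at the last activation of $i$ gives $(\Delta_i-o(1))(T^i(n)-1)\le g(n)$. Thus $T^i(n)\sim g(n)/\Delta_i$, which proves (a).

(b) Write $g=g(n)$. Repeat the first comparison with $\epsilon=1/2$, now using the law of the iterated logarithm. For an optimal $j$, the count $k=T^j(t)$ tends to infinity and satisfies
$$g/3\le C\sqrt{k\ln\ln k}+Ck\big(g/n+\sqrt{\ln\ln n/n}\big).$$
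Since $g=O(n^{2/3})$, this implies $T^j(n)\ge cg^{3/2}$. Hence every optimal index at time $n$ is $O(g^{-1/2})$ in absolute value.

For a sub-optimal $i$, let $\tilde S^i_k=S^i_k+\Delta_ik$ be the centered sum. Comparing indices at its last activation, with $k=T^i(n)-1$, gives
$$\Delta_iT^i(n)\le g+\tilde S^i_k+O(\sqrt g).$$
By (a), an optimal bandit is activated at some time $t+1$ with $n-Cg\le t<n$. At that time $g(t)\ge g-Cg^2/n=g-O(\sqrt g)$. Comparing indices there, with $k'=T^i(t)$, gives
$$\Delta_iT^i(n)\ge g+\tilde S^i_{k'}-O(\sqrt g).$$

Both $k$ and $k'$ are asymptotic to $g/\Delta_i$. Strassen's invariance principle [17] gives independent Brownian motions with $\tilde S^i_k=\sigma_iW^i(k)+o(\sqrt{k\ln\ln k})$. By the equicontinuity in his functional law,
$$\Delta_iT^i(n)-g=\sigma_iW^i(g/\Delta_i)+o\big(\sqrt{g\ln\ln g}\big).$$
Summed over $i\notin\mathcal O$, the Brownian terms form a Brownian motion with variance parameter $\sum_{i\notin\mathcal O}\sigma_i^2/\Delta_i$, observed at the times $g(n)$. These times are unbounded and their gaps tend to zero, so the law of the iterated logarithm completes the proof. ∎
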